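# Deviance Information Criterion under Arbitrary Priors: Justification and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks for which priors the deviance information criterion (DIC) estimates the risk that it is meant to estimate. We assume iid data, a smooth and regular likelihood on a compact convex parameter set, and the information matrix equality. For every prior, however irregular and however it varies with the sample size $n$, the bias of DIC is at most $C\sqrt{\ln n/n}\,(1+R_n)$, where $R_n$ is the excess Kullback-Leibler risk of the plug-in predictive distribution. The factor cannot be improved in general. If the information matrix equality fails to first order away from an interior true value, the bias vanishes uniformly over priors with a given rate of convergence exactly when that rate is faster than $n^{-1/4}$. In correctly specified exponential families whose variance function has a nonzero second derivative, the mean parameterization moves this threshold to $n^{-1/6}$. The results justify DIC for correctly specified singular and weakly identified models that have a regular reduced form, provided that the posterior mean is taken in the reduced form.

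*Keywords:* DIC; Effective number of parameters; Informative prior; Kullback-Leibler divergence; Parameterization; Singular model

*JEL:* C11, C52

## 1 Introduction

The deviance information criterion (DIC) of Spiegelhalter et al. (2002) is a standard tool for comparing Bayesian models. Its main attraction over AIC is that its penalty, the effective number of parameters $P_D$, responds to the prior.

Li et al. (2022) show that DIC is asymptotically unbiased, up to a constant, for the expected Kullback-Leibler (KL) loss of the plug-in predictive distribution. Their prior is fixed, smooth and positive at the pseudo-true value, and they find that its effect on DIC is $O_p(n^{-1})$. As their Remark 2.5 points out, the justification survives when $P_D$ is replaced by the number of parameters $P$. It therefore covers the case in which $P_D$ is not needed. This raises a question. How influential and how irregular can a prior be before DIC loses its justification?

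For a normal mean with known variance, the identity of Stein (1981) makes DIC exactly unbiased under any prior; see Section 3.1. Beyond that case the literature has mostly turned to other criteria. Watanabe (2010) shows that DIC fails in singular models and justifies WAIC for a fixed prior. Ninomiya (2021) develops a criterion for priors that strengthen with $n$. Xiao and Rabe-Hesketh (2026) remove the plug-in estimate, because it makes DIC depend on the parameterization. Nguyen et al. (2025) find the almost sure limit of $\mathrm{DIC}/n$, which is too coarse a scale to detect the penalty. We know of no bound on the bias of DIC, for general likelihoods, that is uniform in the prior.

This paper makes three contributions, all for iid data and regular likelihoods that satisfy the information matrix equality. The first is a justification of DIC with no assumption on the prior: the bias is a vanishing fraction of one plus the risk, and we find the optimal order of that fraction. The second is to locate the point at which the worst-case bias itself stops vanishing. It is determined by how fast the information matrix equality deteriorates away from the true value. This depends on the parameterization and gives a frequentist reason to prefer mean parameters. The third is to cover singular models with a regular reduced form, by treating them as irregular priors on that reduced form.

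Laplace approximations are unavailable here, since the posterior may be discrete, multimodal or concentrated on a curved set. Instead we raise the weight of one observation from zero to one. This device is known; see Millar and Stewart (2007), Watanabe (2010), Iba and Yano (2022) and Kariya (2026). The new ingredients are a bound on the posterior spread that holds for all priors, and an exact formula for the bias integrated over two-point priors. The proof of the former borrows exchangeable pairs from Stein (1986) and replicas from the cavity method (Talagrand, 2011).

Section 2 states the results. Section 3 works out three examples, Section 4 treats irregular structural models, and Section 5 concludes. The results of Section 2 are proved in the Appendix.

We write $|\cdot|$ for the Euclidean norm of a vector or array, $\mathbf{tr}$ for the trace, $\otimes$ for the tensor product and a prime for the transpose. The symbols $E$ and $Var$ always refer to the data generating process (DGP). We take $n\ge3$ and put $\gamma_n=\sqrt{\ln n/n}$.

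## 2 Justification of DIC for Arbitrary Priors

### 2.1 The bias of DIC

Let $\mathbf y=(y_1,\dots,y_n)$ be the data, which may include covariates. Let $l(y,\theta)=\ln p(y|\theta)$ be the log-likelihood of one observation, with $\theta\in\Theta\subset R^P$. A *prior* is any probability measure $\Pi$ on $\Theta$. It may depend on $n$ but not on the data. We write $\langle\cdot\rangle$ for the posterior expectation, and $\bar\theta_n$ and $V$ for the posterior mean and covariance. With $D(\theta)=-2\sum_t l(y_t,\theta)$,
$$P_D=\langle D\rangle-D(\bar\theta_n),\qquad \mathrm{DIC}=D(\bar\theta_n)+2P_D .$$

Let $\mathbf y_{rep}$ be an independent replicate of $\mathbf y$ and let $\theta_0$ be the pseudo-true value. The bias of DIC and the excess risk are
$$b_n(\Pi)=E(\mathrm{DIC})-E\left[-2\ln p(\mathbf y_{rep}|\bar\theta_n)\right],\qquad R_n(\Pi)=2E\ln\frac{p(\mathbf y_{rep}|\theta_0)}{p(\mathbf y_{rep}|\bar\theta_n)} .$$
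Under correct specification, $R_n$ is the expected loss in Li et al. (2022). Define
$$\lambda_y(\theta)=l(y,\theta)-l(y,\theta_0),\qquad \ell(\theta)=E\lambda_y(\theta),\qquad f_y=\lambda_y-\ell .$$
Then
$$R_n=-2nE\ell(\bar\theta_n),\qquad b_n=2EP_D-2E\sum_{t=1}^nf_{y_t}(\bar\theta_n).\tag{1}$$

### 2.2 Regularity conditions

Let
$$H(\theta)=E\nabla^2l(y,\theta),\qquad B(\theta)=Var\left[\nabla l(y,\theta)\right],\qquad K(\theta)=H(\theta)+B(\theta).$$
The DGP is held fixed as $\theta$ varies.

**Assumption 1:** The $y_t$ are iid. The set $\Theta$ is compact and convex, with nonempty interior.

**Assumption 2:** $E|l(y,\theta)|<\infty$, and $l(y,\cdot)$ is four times continuously differentiable. There is $M(y)\ge1$ with $EM^{10}<\infty$ such that $\sup_\theta|\nabla^jl(y,\theta)|\le M(y)$ for $j=1,\dots,4$.

**Assumption 3:** $E\nabla l(y,\theta_0)=0$, and $\ell(\theta)\le-c_0|\theta-\theta_0|^2$ on $\Theta$ for some $c_0>0$.

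**Assumption 4:** $Var[l(y,\theta)-l(y,\vartheta)]\ge c_0|\theta-\vartheta|^2$ for all $\theta,\vartheta\in\Theta$.

**Assumption 5:** $K(\theta_0)=0$.

Unless stated otherwise, the positive constants $c$ and $C$, and those implied by $O(\cdot)$, depend only on $P$, the diameter of $\Theta$, $c_0$ and a bound on $EM^{10}$. They do not depend on $n$ or $\Pi$.

**Remark 2.1** *Assumption 5 is the information matrix equality. Assumptions 3-5 hold in a smooth, correctly specified, identified model with common support and nonsingular Fisher information. For Assumption 4, note that neither a log-likelihood ratio between distinct points nor a directional score can then be constant. Compactness supplies $c_0$.*

### 2.3 A justification that holds for every prior

Let $\theta$ and $\vartheta$ be independent draws from the posterior, and define
$$a_k=\left\langle\left(|\theta-\theta_0|+|\vartheta-\theta_0|\right)^k|\theta-\vartheta|^2\right\rangle,\qquad S_q=E\left\langle|\theta-\theta_0|^q\right\rangle+n^{-q/2}.$$
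The first lemma says that no prior can keep the posterior spread out in repeated samples.

**Lemma 2.1** *Under Assumptions 1-4, for every prior, every $n\ge2$ and $q\in\{2,4\}$,*
$$Ea_k\le Cn^{-1/2}S_q^{(k+1)/q}\quad(k=0,\dots,q-2),\qquad Ea_{q-1}\le C\gamma_nS_q,$$
$$S_q\le C\left(E|\bar\theta_n-\theta_0|^q+n^{-q/2}\right).$$

**Theorem 2.1** *Under Assumptions 1-4, for every prior,*
$$|b_n|\le C\gamma_n(1+R_n)+C|K(\theta_0)|\sqrt{1+R_n}.$$
*In particular, under Assumptions 1-5,*
$$\sup_\Pi\frac{|b_n(\Pi)|}{1+R_n(\Pi)}\le C\sqrt{\frac{\ln n}{n}}.\tag{2}$$

**Remark 2.2** *Since $E(\mathrm{DIC})=ED(\theta_0)+R_n+b_n$, expected DIC ranks all priors by $1+R_n$, up to a factor $1+O(\gamma_n)$. This includes priors that impose false restrictions, because Assumption 5 concerns only the encompassing likelihood. The first bound also allows a drifting DGP with $K(\theta_0)=o(1)$, which is Assumption 9 of Li et al. (2022).*

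### 2.4 When the bias vanishes

We measure the rate of convergence of the posterior mean by
$$\rho_n=\left(E|\bar\theta_n-\theta_0|^4+n^{-2}\right)^{1/4},\qquad\text{and put}\quad\eta_n=\sqrt n\,\rho_n^3 .$$

**Lemma 2.2** *Under Assumptions 1-4, for every prior,*
$$b_n=-2nE\,\mathbf{tr}\left[K(\bar\theta_n)V\right]+O\left(\sqrt{\eta_n}+\eta_n\right).$$

Thus DIC needs the information matrix equality where the posterior lies, and not only at $\theta_0$.

**Theorem 2.2** *Under Assumptions 1-5, every prior satisfies $|b_n|\le C\sqrt n\,\rho_n^2$. If also $\nabla K(\theta_0)=0$, then $|b_n|\le C(\sqrt{\eta_n}+\eta_n)$.*

The rate $\rho_n$ can be bounded through the familiar prior mass condition of Ghosal et al. (2000). Let $\mathcal N_\varepsilon$ be the closed ball of radius $\varepsilon$ around $\theta_0$.

**Lemma 2.3** *Under Assumptions 1-3, if $\varepsilon\ge n^{-1/2}$ and $\Pi(\mathcal N_\varepsilon)\ge e^{-n\varepsilon^2}$, then $\rho_n\le C\varepsilon$.*

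For a sequence $\varepsilon_n\ge n^{-1/2}$, let $\mathcal P_n$ be the class of priors defined by any one of the conditions
$$\Pi(\mathcal N_{\varepsilon_n})=1,\qquad\Pi(\mathcal N_{\varepsilon_n})\ge e^{-n\varepsilon_n^2},\qquad E|\bar\theta_n-\theta_0|^4\le\varepsilon_n^4 .\tag{3}$$
The thresholds are the same for all three classes.

**Theorem 2.3** *Let Assumptions 1-5 hold for a fixed DGP, with $\theta_0$ interior to $\Theta$.*

*(a) If $\nabla K(\theta_0)\ne0$, then $\sup_{\mathcal P_n}|b_n|\to0$ if and only if $\varepsilon_n=o(n^{-1/4})$.*

*(b) If $\nabla K(\theta_0)=0$ and $\nabla^2K(\theta_0)\ne0$, then $\sup_{\mathcal P_n}|b_n|\to0$ if and only if $\varepsilon_n=o(n^{-1/6})$.*

*(c) If $\sum_{ijk}\partial_kK_{ij}(\theta_0)e_ie_je_k\ne0$ for some $e\in R^P$, the supremum in (2) is of exact order $\sqrt{\ln n/n}$.*

**Remark 2.3** *By Lemma 2.1, $nE\,\mathbf{tr}V$ is at most of order $\sqrt n\rho_n$, although the trivial bound is $n\rho_n^2$. Lemma 2.2 multiplies it by $K(\bar\theta_n)$, which is of order $\rho_n$ in case (a) and $\rho_n^2$ in case (b). This explains the two exponents. Necessity refers to the worst prior in the class, and a particular prior may do better.*

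**Remark 2.4** *Under Assumptions 1-5, a fixed prior has $b_n\to0$ whenever $\ln\Pi(\mathcal N_\varepsilon)=o(\varepsilon^{-2})$ as $\varepsilon\to0$. If $\nabla K(\theta_0)=0$, then $o(\varepsilon^{-4})$ suffices. To see this, apply Lemma 2.3 and Theorem 2.2 with $\varepsilon$ an arbitrarily small multiple of $n^{-1/4}$ or $n^{-1/6}$. No prior density is needed.*

**Remark 2.5** *Let $s$, $h$ and $w$ be the first three derivatives of $l(y,\cdot)$ at $\theta_0$. Since $Es=0$,*
$$\partial_kK_{ij}(\theta_0)=E\left[w_{ijk}+s_ih_{jk}+s_jh_{ik}\right].\tag{4}$$
*Under correct specification, and when differentiation under the integral is allowed, the third Bartlett identity turns this into*
$$\partial_kK_{ij}(\theta_0)=-\int\partial_i\partial_jp(y|\theta_0)\;\partial_k\ln p(y|\theta_0)\,dy.\tag{5}$$
*These integrals are the coefficients of the mixture connection of Amari (1985). The threshold therefore improves on $n^{-1/4}$ exactly when the parameterization makes that connection vanish at $\theta_0$.*

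## 3 Examples

All models in this section are correctly specified.

### 3.1 The normal model with known variance

Let $y_t\sim N(\theta,I_P)$. Then $P_D=n\,\mathbf{tr}V$, which is the divergence of $\bar\theta_n$ with respect to the sample mean. By (1) and the identity of Stein (1981), $b_n=0$ for every prior. This is the classical covariance penalty argument (Efron, 2004).

The example shows that $P_D$ cannot be replaced by $P$ in our results. Take $P=1$, $\theta_0=0$, and equal prior masses at $\pm\varepsilon$ with $\varepsilon=n^{-1/3}$. For a standard normal $Z$,
$$EP_D=\sqrt n\,\varepsilon\,E\left[Z\tanh(\sqrt n\,\varepsilon Z)\right]\sim\sqrt{2/\pi}\;n^{1/6}.$$
The correct penalty diverges in a model with one parameter.

### 3.2 Exponential families

Let $p(y|\theta)\propto p_0(y)\exp\{\xi(\theta)'y\}$ be a minimal $P$-dimensional exponential family with mean $\mu(\theta)$. Here $\xi$ is a smooth one-to-one map, with nonsingular Jacobian, into the interior of the natural parameter space. By (5),
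$$\partial_kK_{ij}(\theta_0)=-\partial_k\xi(\theta_0)'\,\partial_i\partial_j\mu(\theta_0).$$
Hence $\nabla K(\theta_0)$ vanishes for every true value if and only if $\theta$ is an affine function of the mean.

Now let $\theta$ be the mean and let $\Sigma(\theta)$ be the variance function. The score is $\Sigma(\theta)^{-1}(y-\theta)$. The matrix $\Sigma^{-1}$ is the Hessian of the convex conjugate of the cumulant function, so its derivatives form a symmetric array. This gives
$$K(\theta)=\Sigma(\theta)^{-1}\Big[\Sigma(\theta_0)-\Sigma(\theta)-\sum_k(\theta_0-\theta)_k\,\partial_k\Sigma(\theta)\Big]\Sigma(\theta)^{-1}.$$
Theorem 2.3(b) therefore applies exactly when $\nabla^2\Sigma(\theta_0)\ne0$. Table 1 lists some cases.

Table 1: Thresholds for uniform asymptotic unbiasedness of DIC

| Model | Threshold $n^{-1/4}$ | Threshold $n^{-1/6}$ |
|---|---|---|
| Bernoulli, true probability not $1/2$ | log-odds | probability |
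| Exponential | rate, log rate | mean |
| Normal with known mean | precision, standard deviation | variance |

### 3.3 The Poisson model

For the Poisson log mean, the threshold is $n^{-1/4}$. For the mean itself, $\Sigma(\theta)=\theta$ and $K$ vanishes identically. In the first class of (3) there is then no polynomial threshold at all.

**Proposition 3.1** *Let $y_t$ be Poisson with mean $\theta$ in a compact interval $\Theta\subset(0,\infty)$. For each integer $J\ge1$ there is $C_J$ such that every prior with $\Pi(\mathcal N_\varepsilon)=1$ satisfies $|b_n|\le C_J(\varepsilon+n\varepsilon^{2J+2})$. The bias thus vanishes uniformly when $\varepsilon=n^{-\alpha}$, for any $\alpha>0$.*

**Proof.** Let $Y=\sum_ty_t$, $\Lambda=n\theta_0$ and $\kappa(x)=\ln\int(\theta/\theta_0)^xe^{-n\theta}\Pi(d\theta)$. Then
$$\ln(\bar\theta_n/\theta_0)=\kappa(Y+1)-\kappa(Y),\qquad P_D=2Y\left[\kappa(Y+1)-\kappa(Y)-\kappa^{(1)}(Y)\right].$$
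Also $\sum_tf_{y_t}(\theta)=(Y-\Lambda)\ln(\theta/\theta_0)$. By (1) and the identity $E[Y\varphi(Y)]=\Lambda E\varphi(Y+1)$,
$$b_n=2\Lambda EF(Y+1),\qquad F(x)=\int_{-1}^1\kappa^{(1)}(x+r)\,dr-2\kappa^{(1)}(x).$$

Each $\kappa^{(j)}(x)$ is a $j$th cumulant of a variable bounded by $C\varepsilon$, so $|\kappa^{(j)}|\le C_j\varepsilon^j$. Replace $\kappa^{(1)}$ by its interpolating polynomial at $x-J,\dots,x+J$. This gives
$$F(x)=\sum_{|j|\le J}c_j\kappa^{(1)}(x+j)+O(\varepsilon^{2J+2}),$$
with $c_j=c_{-j}$, $\sum c_j=0$ and constants depending on $J$. The sum is therefore a fixed combination of translates of the second difference of $\kappa^{(1)}$. For bounded $\varphi$, the Cauchy-Schwarz inequality gives
$$\left|E[\varphi(Y+2)-2\varphi(Y+1)+\varphi(Y)]\right|=\left|E\Big[\varphi(Y)\Big(\frac{Y(Y-1)}{\Lambda^2}-\frac{2Y}\Lambda+1\Big)\Big]\right|\le\frac{\sqrt2\sup|\varphi|}\Lambda .$$
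Apply this to the translates of $\kappa^{(1)}$. ∎

## 4 Applications to Irregular Structural Models

Many structural models have the form $p(y|\theta(\beta))$, where the reduced form $p(y|\theta)$ is regular but the map $\beta\mapsto\theta(\beta)$ is not. A prior on $\beta$ induces a prior on $\theta$. Call the resulting criterion the *reduced-form DIC*. It is computed from the usual MCMC output by averaging $\theta(\beta)$, in place of $\beta$, before evaluating the deviance. Celeux et al. (2006) use a related idea for mixtures, where they average the density itself.

**Corollary 4.1** *Let $\beta$ range over a compact convex set in $R^d$ with nonempty interior, with a prior density bounded away from zero. Let $\theta(\cdot)$ be a Lipschitz map into $\Theta$. Suppose that the DGP is $p(\cdot|\theta(\beta_0))$ and that Assumptions 1-5 hold with constants that do not depend on $\beta_0$. Then the reduced-form DIC satisfies*
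$$\sup_{\beta_0}|b_n|=O\left(\ln n/\sqrt n\right),$$
*with a constant that also depends on the structural model and its prior. The same holds for a mixture, with fixed positive weights, of finitely many such models with a common reduced form, one of which contains the DGP.*

**Proof.** The induced prior satisfies $\Pi(\mathcal N_\varepsilon)\ge c\varepsilon^d$ for small $\varepsilon$, uniformly in $\beta_0$. Apply Lemma 2.3 with $\varepsilon$ a large multiple of $\gamma_n$, and then Theorem 2.2. ∎

No identification or rank condition is placed on $\beta$. With compact parameter sets, error covariances bounded away from singularity, and bounded regressors with a nonsingular second moment, the corollary covers the following cases.

- **Normal factor models.** Here $\theta$ is the covariance matrix. Signs and rotations may be unidentified, and there may be too many factors.
- **Normal instrumental variable models.** Here $\theta$ collects the reduced-form coefficients and error covariance. The bound is uniform in the strength of the instruments, including irrelevant ones.
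- **Logit and probit models.** The prior may impose sign restrictions that bind, or be of spike-and-slab form.

This does not conflict with the failures reported by Watanabe (2010) and Xiao and Rabe-Hesketh (2026), which concern the posterior mean of $\beta$. The risk estimated here is that of $p(\mathbf y_{rep}|\bar\theta_n)$, and $\bar\theta_n$ need not satisfy the structural restrictions.

## 5 Conclusion

For regular iid likelihoods that satisfy the information matrix equality, the relative bias of DIC vanishes uniformly over all priors. Whether the absolute bias vanishes depends on how far the prior pulls the posterior from the truth, and on how fast $H+B$ departs from zero. In exponential families, the mean parameterization is the only one, up to affine maps, that removes the first-order departure everywhere.

Unlike Li et al. (2022), we do not cover dependent data. We also keep the dimension fixed and exclude data-dependent priors. The results concern the expectation of DIC, and not the risk of a prior chosen by minimizing it. Finally, when $K$ vanishes to third or higher order, Theorem 2.2 gives a sufficient rate, but we have not found the exact threshold.

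## Appendix

### A.1 Preliminaries

Translate $\Theta$ so that $\theta_0=0$. Write $y=y_n$, $\lambda=\lambda_y$, $f=f_y$ and $M=M(y)$. Let $\nu_0$ be the posterior given $y_1,\dots,y_{n-1}$, and let $\nu_r\propto e^{r\lambda}\nu_0$ for $0\le r\le1$. Then $\nu_0$ is independent of $y$, and $\nu_1$ is the full posterior. An index or argument $r$ means that a quantity is computed under $\nu_r$. For bounded $\varphi$,
$$\frac d{dr}\langle\varphi\rangle_r=\mathrm{Cov}_r(\varphi,\lambda)=\frac12\left\langle(\varphi(\theta)-\varphi(\vartheta))(\lambda(\theta)-\lambda(\vartheta))\right\rangle_r.\tag{6}$$

For any probability measure on $\Theta$, put $m=\langle\theta\rangle$, $v=\theta-m$, $V=\langle vv'\rangle$ and $T=\langle v\otimes v\otimes v\rangle$. By Jensen's inequality, $|v|^j$ is at most the average of $|\theta-\vartheta|^j$ over $\vartheta$. Together with $|m|\le|\theta|+|v|$, this gives
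$$|m|^i\langle|v|^j\rangle\le Ca_{i+j-2}\qquad(i\ge0,\ j\ge2,\ i+j\le4).\tag{7}$$
We also use $\langle|v|^i\rangle\langle|v|^j\rangle\le\langle|v|^{i+j}\rangle$ and $a_{k+1}\le Ca_k$.

We need two standard maximal inequalities. Let $F(y,x)$ have mean zero for each $x$ in a bounded subset of a Euclidean space. Suppose that $F(y,\cdot)$ is bounded by $\bar F(y)$ and is Lipschitz with constant $\bar F(y)$. Let $U=\sup_x|n^{-1/2}\sum_tF(y_t,x)|$. Then
$$EU^4\le CE\bar F^4,\qquad\text{and}\qquad E\exp\{U^2/(C\bar F^2)\}\le2\quad\text{if }\bar F\text{ is constant},\tag{8}$$
where $C$ depends only on the dimension and diameter of the index set. The first follows from Theorem 2.14.1 of van der Vaart and Wellner (1996). The second follows from their Corollary 2.2.5 and Hoeffding's inequality.

### A.2 Proof of Lemma 2.1

Fix $k\in\{0,1,2,3\}$. We first show that
$$Ea_k\le Cn^{-1/2}E\left[U\langle|\theta|^{k+1}\rangle\right]+Ce^{-n/8},\tag{9}$$
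where $U\ge0$ and $Ee^{U^2/C}\le2$.

*Step 1: a test function.* Let $y^*$ be an independent copy of $y$. By Assumptions 2 and 4 we can choose a constant $L$ such that $\mathcal E=\{M\le L\}$ has probability at least $1/2$ and
$$Var\left[\lambda(\theta)-\lambda(\vartheta)\mid y\in\mathcal E\right]\ge c|\theta-\vartheta|^2 .\tag{10}$$
Indeed, a variance is half the expected squared difference of two independent copies, and the pairs outside $\mathcal E\times\mathcal E$ contribute an arbitrarily small multiple of $|\theta-\vartheta|^2$ when $L$ is large.

Let $I$ be the indicator that $y,y^*\in\mathcal E$. Put $d=\lambda_y-\lambda_{y^*}$, $\chi(x)=x|x|^k$, and
$$\psi_y(\theta)=E\left[I\chi(d(\theta))\mid y\right].$$
Define $F(y,e,\theta)$ in the same way, with $d(\theta)$ replaced by $\int_0^1e'\nabla d(r\theta)\,dr$ for a unit vector $e$. Then $\psi_y(0)=0$, and otherwise $\psi_y(\theta)=|\theta|^{k+1}F(y,\theta/|\theta|,\theta)$. The function $F$ is uniformly bounded and uniformly Lipschitz in $(e,\theta)$. It has mean zero, since exchanging $y$ and $y^*$ changes the sign of $d$. By exchangeability of the observations and (8),
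$$nE\langle\psi_y\rangle_1=E\Big\langle\sum_t\psi_{y_t}\Big\rangle_1\le\sqrt n\,E\left[U\langle|\theta|^{k+1}\rangle_1\right].\tag{11}$$

*Step 2: a lower bound.* Let $\langle\cdot\rangle^*$ be the posterior expectation with $y$ replaced by $y^*$. Exchanging the two gives
$$E\langle\psi_y\rangle_1=\tfrac12E\left[I\left(\langle\chi(d)\rangle_1-\langle\chi(d)\rangle^*\right)\right].$$
As in (6), the difference is the integral over $r\in[0,1]$ of the covariance of $\chi(d)$ and $d$ under the measure proportional to $e^{r\lambda_y+(1-r)\lambda_{y^*}}\nu_0$. When $I=1$, this measure has density at least $c$ with respect to $\nu_0$. For real $x$ and $z$,
$$(\chi(x)-\chi(z))(x-z)=\tfrac12(|x|^k+|z|^k)(x-z)^2+\tfrac12(|x|^k-|z|^k)(x^2-z^2),$$
and both terms are nonnegative. Hence
$$E\langle\psi_y\rangle_1\ge cE\left\langle I\,|d(\theta)|^k(d(\theta)-d(\vartheta))^2\right\rangle_0.\tag{12}$$

If $(X_1^*,X_2^*)$ is an independent copy of a bounded pair $(X_1,X_2)$, then centering and expanding shows that
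$$E\left[(X_1-X_1^*)^2(X_2-X_2^*)^2\right]\ge2Var(X_1)Var(X_2).$$
Apply this conditionally on $I=1$ and use (10). For fixed $\theta\ne0$ and $\vartheta\ne\theta$, the product of $|d(\theta)|/|\theta|$ and $|d(\theta)-d(\vartheta)|/|\theta-\vartheta|$ has second moment at least $c$. Both ratios are at most $2L$. So, with probability bounded away from zero, both exceed a positive constant. Since $\nu_0$ is independent of $(y,y^*)$, (12) yields
$$E\langle\psi_y\rangle_1\ge cE\left\langle|\theta|^k|\theta-\vartheta|^2\right\rangle_0\ge cEa_k(0).\tag{13}$$

*Step 3: return to the full posterior.* Let $N$ be the number of observations in $\mathcal E$. Hoeffding's inequality gives $\Pr(N<n/4)\le e^{-n/8}$. Also $a_k(1)\le Ca_k(0)$ when $y\in\mathcal E$. By exchangeability,
$$Ea_k(1)\le4E\left[a_k(1)N/n\right]+Ce^{-n/8}=4E\left[a_k(1)1_{\mathcal E}(y)\right]+Ce^{-n/8}\le CEa_k(0)+Ce^{-n/8}.$$
With (11) and (13), this proves (9).

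*Step 4: consequences.* For $k\le q-2$, apply Hölder's inequality to (9). For $k=q-1$, split the expectation according to whether $U\le C\sqrt{\ln n}$. For large $C$, the complement contributes $O(n^{-2})$. This proves the first two bounds. Finally, $\langle|\theta|^q\rangle\le C(|m|^q+a_{q-2})$ by (7), so
$$S_q\le C\left(E|\bar\theta_n|^q+n^{-q/2}\right)+Cn^{-1/2}S_q^{(q-1)/q}.$$
By Young's inequality the last term is at most $S_q/2+Cn^{-q/2}$. ∎

### A.3 Adding the last observation gradually

By independence, $Ef(m_0)=0$. Hence (1) and exchangeability give
$$b_n=-2nE\Delta,\qquad\Delta=2\left[\langle\lambda\rangle_1-\lambda(m_1)\right]+f(m_1)-f(m_0).\tag{14}$$
We expand $\Delta$ with remainders
$$A_k=M^4\Big(a_k(0)+a_k(1)+\int_0^1a_k(r)\,dr\Big).$$

*The expansion.* Let $s,h,w$ be as in Remark 2.5. Write $T[s]$ and $T[h]$ for the contractions of $T$ over one and two indices, and a centered dot for the inner product of arrays. Taylor's theorem gives
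$$\lambda(\theta)-\lambda(m)=v'(s+hm)+\tfrac12v'hv+O\left(M(|m|+|v|)^2|v|\right),$$
and also $|\lambda(\theta)-\lambda(m)|\le M|v|$. With (6) and (7), we obtain along $\nu_r$
$$\frac{dm}{dr}=V(s+hm)+\tfrac12T[h]+O(Ma_2),\qquad\frac{dV}{dr}=T[s]+O(Ma_2),$$
$$\frac{dT}{dr}=O(Ma_2),\qquad\frac{d(V\otimes m)}{dr}=O(Ma_2).\tag{15}$$
In particular,
$$V_r=V_0+rT_0[s]+O\Big(M^2\int_0^1a_2(u)\,du\Big).\tag{16}$$
Since $\nabla f(m)=s+(h-H(0))m+O(M|m|^2)$,
$$\frac{df(m)}{dr}=s'Vs+s'V(2h-H(0))m+\tfrac12s'T[h]+O(M^2a_2).$$
A fourth-order Taylor expansion gives
$$2\left[\langle\lambda\rangle-\lambda(m)\right]=\mathbf{tr}(hV)+w\cdot(V\otimes m)+\tfrac13w\cdot T+O(Ma_2).$$
Integrate the first of these two formulas over $r$, evaluate the second at $r=1$, and use (15) and (16). The result is
$$\Delta=\mathbf{tr}\left[(h+ss')V_0\right]+w\cdot(V_0\otimes m_0)+s'V_0(2h-H(0))m_0+W\cdot T_0+O(A_2),\tag{17}$$
where $W=\frac13w+\frac32s\otimes h+\frac12s\otimes s\otimes s$. By (7), this implies
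$$\Delta=\mathbf{tr}\left[(h+ss')V_0\right]+O(A_1).\tag{18}$$
Both expansions hold for every $y$ and every probability measure $\nu_0$ on $\Theta$.

*The remainders.* Given $y$, the measure $\nu_r$ is the posterior from $n-1$ observations under the prior proportional to $e^{r\lambda}\Pi$. Lemma 2.1 applies to it, because that lemma holds for all priors. For $q\in\{2,4\}$, let
$$S(r,y)=E\left[\langle|\theta|^q\rangle_r\mid y\right]+n^{-q/2}.$$
By (6) and Lemma 2.1,
$$|\partial_rS(r,y)|\le CM\,E[a_{q-1}(r)\mid y]\le CM\gamma_nS(r,y).$$
Thus $S(r,y)/S(0,y)$ lies between $e^{-CM\gamma_n}$ and $e^{CM\gamma_n}$. The value $S(0,y)$ does not depend on $y$. Integrating $S(1,y)$ over $\mathcal E$ therefore gives $S(0,y)\le CS_q$, and hence $S(r,y)\le CS_q$ whenever $M\le1/\gamma_n$.

On that event, apply Lemma 2.1 conditionally on $y$. The complement contributes at most $C\gamma_n^6EM^{10}=O(n^{-2})$ to $EA_k$. By Lemma 2.1, Assumption 3 and (1), we have $nS_2\le C(1+R_n)$ and $S_4\le C\rho_n^4$. We conclude that
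$$nEA_0\le C\sqrt{1+R_n},\qquad nEA_1\le C\min\left\{\gamma_n(1+R_n),\sqrt n\rho_n^2\right\},\qquad nEA_2\le C\eta_n.\tag{19}$$

### A.4 Proofs of Theorem 2.1, Lemma 2.2 and Theorem 2.2

We have $E(h+ss')=K(0)$, and $V_0$ is independent of $y$. So (14) and (18) give
$$|b_n|\le Cn\left(|K(0)|EA_0+EA_1\right).$$
By (19), this proves Theorem 2.1 and the first claim of Theorem 2.2.

Next take expectations in (17) and use (4):
$$E\Delta=E\,\mathbf{tr}[K(0)V_0]+\nabla K(0)\cdot E(V_0\otimes m_0)+O\left(|ET_0|+EA_2\right).$$
By (15), (16) and $Es=0$, replacing $(V_0,m_0)$ with $(V_1,m_1)$ costs $O(EA_2)$. The function $K$ has bounded second derivatives, so (7) gives
$$E\Delta=E\,\mathbf{tr}[K(m_1)V_1]+O\left(|ET_0|+EA_2\right).\tag{20}$$

It remains to bound the signed third moment $ET_0$. Multiply (16) at $r=1$ by $s_k$ and take expectations. By exchangeability and $Es=0$,
$$E\Big[\sum_t\partial_kl(y_t,0)\,(V_1)_{ij}\Big]=n\sum_uB_{ku}(0)\,E(T_0)_{iju}+O(nEA_2).$$
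By the Cauchy-Schwarz inequality and $|V_1|^2\le Ca_2(1)$, the left side is $O(\sqrt{nEA_2})$. By Assumption 4, the eigenvalues of $B$ are at least $c_0$ in the interior of $\Theta$, and hence on all of $\Theta$ by continuity. Therefore
$$n|ET_0|\le C\left(\sqrt{\eta_n}+\eta_n\right).$$
With (14), (19) and (20), this proves Lemma 2.2.

If $K(0)$ and $\nabla K(0)$ vanish, then $|\mathbf{tr}[K(m_1)V_1]|\le Ca_2(1)$. The second claim of Theorem 2.2 follows from Lemma 2.2 and (19). ∎

### A.5 Proof of Lemma 2.3

Let $U=\sup_\theta|n^{-1/2}\sum_t\nabla f_{y_t}(\theta)|$. By (8), $EU^4\le C$. We have $|\sum_tf_{y_t}(\theta)|\le\sqrt nU|\theta|$ and $-C|\theta|^2\le\ell(\theta)\le-c_0|\theta|^2$. Hence
$$-Cn|\theta|^2-CU^2\le\sum_t\lambda_{y_t}(\theta)\le-\tfrac12c_0n|\theta|^2+CU^2 .$$
Put $X=c_0n|\theta|^2/2$. Restricting the normalizing integral of the posterior to $\mathcal N_\varepsilon$ gives $\langle e^X\rangle\le e^x$, where $x=C(U^2+n\varepsilon^2)$. Then
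$$\langle X^2\rangle\le2x^2+2\langle(X-x)_+^2\rangle\le2x^2+4 .$$
Taking expectations gives $E\langle|\theta|^4\rangle\le C\varepsilon^4$. Jensen's inequality completes the proof. ∎

### A.6 Proof of Theorem 2.3

All three classes in (3) have $\rho_n\le C\varepsilon_n$. Sufficiency in (a) and (b) thus follows from Theorem 2.2. The first class is contained in the other two, so it is enough to prove necessity for that class. Constants may now depend on the model and the DGP.

*Step 1: the integrated bias.* Take distinct points $\theta_-,\theta_+\in\mathcal N_\varepsilon\cap\Theta$. Put
$$\delta=|\theta_+-\theta_-|,\qquad X_t=l(y_t,\theta_+)-l(y_t,\theta_-),\qquad X=X_n,\qquad\sigma^2=Var(X).$$
By Assumptions 2 and 4, $c\delta\le\sigma\le C\delta$. Let $\omega(x)=1/(1+e^{-x})$, with derivative $\dot\omega=\omega(1-\omega)$. Let $\Pi_x$ put mass $\omega(x)$ on $\theta_+$ and the rest on $\theta_-$, and denote its mean by $\theta(x)$.

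If $\nu_0=\Pi_x$, then $\nu_r=\Pi_{x+rX}$ and
$$-\Delta=2J(x+X)-\left[f(\theta(x+X))-f(\theta(x))\right],$$
where $J(x)=\lambda(\theta(x))-(1-\omega(x))\lambda(\theta_-)-\omega(x)\lambda(\theta_+)$. Let $\Psi(x)$ be the expectation of $-\Delta$ over $y$. By (14),
$$b_n(\Pi_\tau)=2nE\,\Psi\Big(\tau+\sum_{t<n}X_t\Big).\tag{21}$$

Both $J(x)$ and the derivative of $f(\theta(x))$ are bounded in absolute value by $CM\dot\omega(x)$, so Fubini's theorem applies. The integral of $J(x+X)$ over $x$ is unaffected by the shift. The integral of the bracket is $X[f(\theta_+)-f(\theta_-)]=X(X-EX)$. Therefore
$$G:=\int\Psi(x)\,dx=2\int_0^1\frac{\ell((1-u)\theta_-+u\theta_+)-(1-u)\ell(\theta_-)-u\ell(\theta_+)}{u(1-u)}\,du-\sigma^2.\tag{22}$$

Expand around the midpoint $\theta_*$, and write $\theta_d=\theta_+-\theta_-$. The quadratic term of $\ell$ contributes $-\theta_d'H(\theta_*)\theta_d$ to $G$. The cubic term contributes zero by symmetry. The remainder has second derivative $O(\delta^4)$ in $u$, so it contributes $O(\delta^4u(1-u))$ to the numerator. Also $X=\theta_d'\nabla l(y,\theta_*)+O(M\delta^3)$. Hence
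$$G=-\theta_d'K(\theta_*)\theta_d+O(\delta^4).\tag{23}$$

By (18) and Assumption 5, $|\Psi(x)|\le CEA_1$, and here $a_1(r)\le C\varepsilon\delta^2\dot\omega(x+rX)$. Since $\int|x|\dot\omega(x+rX)\,dx\le CM$,
$$\int|x|\,|\Psi(x)|\,dx\le C\varepsilon\delta^2.\tag{24}$$

*Step 2: averaging over priors.* Let $\varsigma=\sigma\sqrt{n-1}$ and $Z=\varsigma^{-1}\sum_{t<n}(X_t-EX)$. Fix $z\ge0$. Let $\zeta$ be standard normal with density $\phi$, independent of the data, and put
$$\tau=-(n-1)EX+\varsigma(\zeta-z).$$
The argument of $\Psi$ in (21) is then $\varsigma(Z+\zeta-z)$. Its density at $x$ is
$$\varsigma^{-1}E\phi(x/\varsigma+z-Z)=\varsigma^{-1}E\phi(z-Z)+O(|x|/\varsigma^2).$$
By (22) and (24), the average of the bias over $\tau$ is
$$E_\tau b_n(\Pi_\tau)=\frac{2nG}\varsigma E\phi(z-Z)+O(\varepsilon).\tag{25}$$

*Step 3: parts (a) and (b).* Let $j=1$ in (a) and $j=2$ in (b). Since $K$ is twice continuously differentiable, there are unit vectors $e_1,e_2$ with $|e_2'K(ue_1)e_2|\ge cu^j$ for small $u>0$. Take
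$$\theta_\pm=\tfrac12\varepsilon e_1\pm\alpha\varepsilon e_2 .$$
By (23), $|G|\ge c\alpha^2\varepsilon^{2+j}-C\alpha^4\varepsilon^4$. Fix $\alpha\le1/2$ so small that the first term is at least twice the second for all small $\varepsilon$.

Take $z=0$. Jensen's inequality, applied to $Z^2$, gives $E\phi(Z)\ge\phi(1)$. So (25) yields
$$\sup_\tau|b_n(\Pi_\tau)|\ge c\sqrt n\,\varepsilon^{j+1}-C\varepsilon .$$
Suppose that $\varepsilon_n\ge c_1n^{-1/(2j+2)}$ along a subsequence, for some $c_1>0$. Applying the last bound with $\varepsilon=c_1n^{-1/(2j+2)}$ shows that $\sup_{\mathcal P_n}|b_n|$ does not tend to zero.

*Step 4: part (c).* Normalize $e$ to unit length, and take $\theta_-=0$ and $\theta_+=\delta e$. By (23) and the hypothesis, $G\ne0$ for some small fixed $\delta$. Take $z=\sqrt{\ln n}$. By the Berry-Esseen theorem, the distribution function of $Z$ is uniformly within $O(n^{-1/2})$ of the standard normal one. Since $\phi$ has bounded variation,
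$$E\phi(z-Z)=(4\pi)^{-1/2}n^{-1/4}+O(n^{-1/2}),\qquad\Pr(Z+\zeta>z)\le Cn^{-1/4}/\sqrt{\ln n}.$$
Thus (25) gives $E_\tau|b_n(\Pi_\tau)|\ge cn^{1/4}$ for large $n$.

The variable $\varsigma(Z+\zeta-z)$ is independent of $X$ and has density at most $1/\varsigma$. Moreover, $\int|\omega(x+X)-1_{\{x>0\}}|\,dx\le C+|X|$. Using $R_n\le CnE|\bar\theta_n|^2$ and $\omega^2\le\omega$, we obtain
$$E_\tau R_n(\Pi_\tau)\le CnE\,\omega\big(\varsigma(Z+\zeta-z)+X\big)\le Cn\left[\Pr(Z+\zeta>z)+n^{-1/2}\right]\le\frac{Cn^{3/4}}{\sqrt{\ln n}}.$$
Therefore, for large $n$,
$$\sup_\Pi\frac{|b_n(\Pi)|}{1+R_n(\Pi)}\ge\frac{E_\tau|b_n(\Pi_\tau)|}{1+E_\tau R_n(\Pi_\tau)}\ge c\sqrt{\frac{\ln n}n}.$$
The matching upper bound is (2). ∎
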